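# Identifying the Parameter of a Dirichlet Process from the Law of Its Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the law of the variance of a Dirichlet process determines the base measure, up to translation and reflection. For a single total mass the answer is no, whatever the mass. The normal base measure shares its variance law with infinitely many other base measures, and a positive $C^1$ density on a compact interval shares it with a continuum of them, unless one equation linking the two endpoints holds. By contrast, the laws at any two total masses identify every base measure that is determined by its moments. The laws at infinitely many masses, bounded away from zero, identify every base measure for which the random variance is finite. For finite sets of two or more commensurable masses, Carleman's condition is the exact threshold on the growth of the moments.

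**Mathematics Subject Classification:** 62F15, 60E10, 62E10

**Keywords:** Distributions of functionals of Dirichlet processes, Identifiability, Moment problem, Phase retrieval

## 1 Introduction

Let $P_\alpha$ be a Dirichlet process on $\mathbb R$ with parameter $\alpha=c\alpha_0$, where $c>0$ is the total mass and the probability $\alpha_0$ is the base measure. Its mean and variance are $\Gamma_\alpha=\int x\,P_\alpha(dx)$ and $V_\alpha=\int x^2P_\alpha(dx)-\Gamma_\alpha^2$. Call two measures *congruent* if a map $x\mapsto \pm x+a$ carries one to the other. Congruent parameters give the same law $\mathcal L(V_\alpha)$. This paper studies the converse.

The question arises when a prior is elicited. A statistician interested in dispersion may hold an opinion about the variance and wish to choose $\alpha$ accordingly. It then matters whether this opinion fixes the prior and, if it does not, how much must be added.

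For the mean, the answer is classical: given $c$, the law of $\Gamma_\alpha$ determines $\alpha$ ([4], [10], [12]), and explicit inversions are available [9]. Dolera and Favaro [5] have recently solved the inverse problem for the *joint* law of mean and variance, under a moment condition. Much less is known for the variance alone. Cifarelli and Melilli [3] related its moments to those of the difference of two independent copies of $\Gamma_\alpha$. Epifani, Guglielmi and Melilli [6] turned this relation into a stochastic equation and took up the correspondence between $\mathcal L(V_\alpha)$ and $\alpha$ for a given total mass. Their equation yields uniqueness within the class of symmetric base measures having a moment generating function. In their work on moment-based approximations [7], they showed that $\mathcal L(V_\alpha)$ records the width of the support of $\alpha$ and whether its tails are sub-Gaussian. We know of no published answer for general base measures.

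We obtain four results.

- *One law is not enough.* For every $c$, infinitely many non-congruent base measures give the same variance law as the normal one. For a positive $C^1$ density on a compact interval there is a continuum of them, provided two explicit endpoint constants differ.
- *Two laws are enough under moment determinacy.* If $\alpha_0$ is determined by its moments, the variance laws at any two distinct masses identify it, up to congruence, among all base measures.
- *Infinitely many laws are enough without moment conditions,* provided the masses stay away from zero. We assume only that $V_\alpha$ is finite. For masses tending to infinity we give an inversion formula.
- *The threshold is sharp.* Take any finite set of commensurable masses and any bound on moment growth that violates Carleman's condition. Then a continuum of non-congruent base measures obey the bound and have the same variance laws at all these masses.

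In particular, a set of integer masses identifies every base measure if, and only if, it is infinite.

Some of the ideas come from elsewhere. By [6], knowing $\mathcal L(V_\alpha)$ amounts to knowing the modulus of the characteristic function of $\Gamma_\alpha$. Reflecting complex zeros ([1], [17]) and changing the phase on separated spectral bands (see [13]) are standard ways of preserving such a modulus. The difficulty here is that the modified function must still come from a Dirichlet mean, which is a nonlinear positivity constraint. The use of two masses has a precedent in the characterization of the normal law by sample variances at two sample sizes ([14], [2]).

The paper is organized as follows. Section 2 collects the transforms we need. Sections 3 to 6 treat one, two, infinitely many and finitely many masses, in that order. Section 7 gives examples, and Section 8 contains comments and the cases left open.

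## 2 Background on Dirichlet functionals

Every base measure is assumed to satisfy
$$\int\log(1+|s|)\,\alpha_0(ds)<\infty,\tag{1}$$
which is necessary and sufficient for $\Gamma_\alpha$ and $V_\alpha$ to be a.s. finite ([8], [7]). For $z=x+iy$ in the upper half-plane $\mathbb H$, and with principal branches, put
$$U(x,y)=\int\log|z-s|\,\alpha_0(ds),\qquad G(z)=\int\frac{\alpha_0(ds)}{z-s},\qquad \psi_\alpha(z)=\exp\Big(-\int\log(z-s)\,\alpha(ds)\Big).$$
Then $G=U_x-iU_y$ and $\psi_\alpha'=-cG\psi_\alpha$. The Cifarelli–Regazzini identity ([4], [12]) gives
$$\mathsf E(z-\Gamma_\alpha)^{-c}=\psi_\alpha(z),\tag{2}$$
$$\mathsf E\big[(x-\Gamma_\alpha)^2+y^2+V_\alpha\big]^{-c}=e^{-2cU(x,y)}=|\psi_\alpha(z)|^2 .\tag{3}$$
The second formula is the identity for the linear functional $\int|z-s|^2P_\alpha(ds)$, as used in [5].

For a finite signed measure $\mu$,
$$S_\mu(z):=\int(z-s)^{-c}\mu(ds)=\frac{e^{-i\pi c/2}}{\Gamma(c)}\int_0^\infty t^{c-1}e^{itz}\Big(\int e^{-its}\mu(ds)\Big)dt,\tag{4}$$
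so $S_\mu$ determines $\mu$. Write $M_\alpha(w)=\mathsf Ee^{w\Gamma_\alpha}$ wherever this exists, and $h_\alpha(t)=t^{c-1}M_\alpha(-it)/\Gamma(c)$ for $t>0$. By (2), (4) and $\psi_{\alpha+\beta}=\psi_\alpha\psi_\beta$,
$$\psi_\alpha(z)=e^{-i\pi c/2}\int_0^\infty e^{itz}h_\alpha(t)\,dt,\qquad h_{\alpha+\beta}=h_\alpha*h_\beta .\tag{5}$$

In the next statement, the equivalence of (a) and (b) is contained in [6]. We include a short proof.

**Proposition 2.1** *For parameters $\alpha,\beta$ with the same mass $c$, the following are equivalent:*

*(a) $\mathcal L(V_\alpha)=\mathcal L(V_\beta)$;*

*(b) $|h_\alpha|=|h_\beta|$;*

*(c) the function $y\mapsto Q(c,y):=\int|G(x+iy)|^2e^{-2cU(x,y)}dx$ is the same for $\alpha_0$ and $\beta_0$.*

*Proof.* By Plancherel's theorem,
$$c^2Q(c,y)=\int|\psi_\alpha'(x+iy)|^2dx=2\pi\int_0^\infty t^2e^{-2ty}|h_\alpha(t)|^2dt,\tag{6}$$
so (b) and (c) are equivalent. Now apply the Laplacian to (3), use $\Delta|\psi_\alpha|^2=4|\psi_\alpha'|^2$, and integrate in $x$. The second derivatives under the expectation are bounded by a constant times $[(x-\Gamma_\alpha)^2+y^2]^{-c-1}$, which justifies the interchanges. We obtain
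$$2c\,Q(c,y)=-B\big(\tfrac12,c+\tfrac12\big)\,\frac{d}{dy}\Big[y\,\mathsf E(y^2+V_\alpha)^{-c-1/2}\Big].$$
The bracket vanishes as $y\to\infty$, and a generalized Stieltjes transform determines its measure. Hence (a) and (c) are equivalent. □

We shall use Sethuraman's representation [15]: $P_\alpha=\sum_jp_j\delta_{Z_j}$ with $p_j=B_j\prod_{i<j}(1-B_i)$, where $Z_j\sim\alpha_0$ and $B_j\sim beta(1,c)$ are all independent.

**Lemma 2.2** *Let $Z\sim\alpha_0$ and $r>0$. Then $\mathsf E|Z|^r<\infty$ if, and only if, $\mathsf E|\Gamma_\alpha|^r<\infty$, and $\|Z\|_n\le2(1+c)\|\Gamma_\alpha\|_n$ for $n\ge1$. Two parameters with the same mass and the same variance law have finite absolute moments of the same orders.*

*Proof.* For $r\ge1$, Jensen's inequality gives $\mathsf E|\Gamma_\alpha|^r\le\mathsf E|Z|^r$. For $r<1$ we have $\mathsf E|\Gamma_\alpha|^r\le\mathsf E|Z|^r\sum_j\mathsf Ep_j^r$, and the series is geometric. Conversely, $B_1Z_1=\Gamma_\alpha-(1-B_1)\Gamma'$, where $\Gamma'$ is distributed as $\Gamma_\alpha$, and $\|B_1\|_n\ge1/(1+c)$. Finally, $|h_\alpha|$ determines the law of the difference of two independent copies of $\Gamma_\alpha$, and this difference has a finite $r$-th moment exactly when $\Gamma_\alpha$ does. □

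The following version of the inverse Markov transform (compare [10]) will be our test for positivity.

**Lemma 2.3** *Let $\mu$ be a finite signed measure with $\mu(\mathbb R)=1$. Suppose that $S_\mu$ extends continuously to $\overline{\mathbb H}$, has no zeros there, and has a bounded continuous argument $\vartheta$ which, along $\mathbb R$, is nondecreasing from $-\pi c$ to $0$. Then $\beta=d\vartheta/\pi$ satisfies (1) and $\mu=\mathcal L(\Gamma_\beta)$.*

*Proof.* The bounded harmonic functions $\vartheta(z)$ and $-\int\arg(z-s)\beta(ds)$ have the same boundary values, so they coincide. Hence, for some real $a$,
$$\log S_\mu(z)=a-\int\big[\log(z-s)-\log|i-s|\big]\beta(ds).$$
In particular,
$$\log\big(y^c|S_\mu(iy)|\big)=a+\frac12\int\log\frac{1+s^2}{1+s^2/y^2}\,\beta(ds).$$
As $y\to\infty$, the left side tends to $0$. Monotone convergence gives $\frac12\int\log(1+s^2)\beta(ds)=-a<\infty$. Therefore $S_\mu=\psi_\beta$, and (2) and (4) finish the proof. □

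## 3 Identification from $\mathcal L(V_\alpha)$: one total mass

Fix $c>0$ and write $M=M_\alpha$, $\psi=\psi_\alpha$. Suppose that $M$ is entire and vanishes at $\omega=\eta+i\tau$, with $\eta,\tau>0$. Define
$$b(w)=\frac{(w+\omega)(w+\bar\omega)}{(w-\omega)(w-\bar\omega)}=1+\frac{4\eta w}{(w-\omega)(w-\bar\omega)},\qquad K(s)=-\frac{4\eta}{\tau}e^{-\eta s}\sin(\tau s)\,I_{(0,\infty)}(s).$$
On the imaginary axis, $|b|=1$ and $b(w)=1+\int e^{ws}K'(s)\,ds$. The signed measure
$$\mu=\mathcal L(\Gamma_\alpha)+K'*\mathcal L(\Gamma_\alpha)$$
therefore has total mass one, and $\int e^{ws}\mu(ds)=M(w)b(w)$ for imaginary $w$. The function $Mb$ is entire. With convolution taken in the horizontal variable,
$$S:=S_\mu=\psi+K'*\psi .\tag{7}$$
If $S$ satisfies the hypotheses of Lemma 2.3, we obtain a parameter $\alpha^\omega\ne\alpha$ of mass $c$ with $M_{\alpha^\omega}=Mb$. By Proposition 2.1 it has the same variance law as $\alpha$. We show that this happens for suitable distant zeros, first on a compact interval, which we may take to be $[0,1]$.

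**Lemma 3.1** *Let $\alpha_0$ have a density $\rho\in C^1[0,1]$ that is positive on $[0,1]$, and put*
$$d_j=\rho(j)\exp\Big(-c\int_0^1\log|s-j|\,\rho(s)\,ds\Big),\qquad j=0,1.\tag{8}$$
*If $d_0>d_1$, then $M$ has infinitely many zeros in some strip $0<\operatorname{Re}w<H$.*

*Proof.* Since $\rho$ is bounded, $\psi$ is bounded and continuous on $\overline{\mathbb H}$, and $\int|G(x+iy)|^2dx$ is bounded in $y$. By (6), $th(t)\in L^2$, where $h=h_\alpha$. Hence $h\in L^1$, and the first formula in (5) holds for real $z$. Through (5), the equation $\psi'=-cG\psi$ becomes
$$th(t)=\int_0^ta(t-s)h(s)\,ds,\qquad a(t):=\int e^{-its}\alpha(ds)=\frac{c}{it}\big(\rho(0)-\rho(1)e^{-it}\big)+o(1/t).$$
By the Cauchy–Schwarz inequality, the integral over $(t/2,t)$ is at most $2t^{-1}\|a\|_2\|sh(s)\|_{L^2(t/2,\infty)}=o(1/t)$. Dominated convergence on $(0,t/2)$ then gives
$$t^2h(t)=-ic\,e^{i\pi c/2}\big(\rho(0)\psi(0)-\rho(1)\psi(1)e^{-it}\big)+o(1),\qquad t\to+\infty .$$
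Here $\rho(0)\psi(0)=e^{-i\pi c}d_0$ and $\rho(1)\psi(1)=d_1$. Set $F(w)=w^{c+1}e^{-w}M(w)/\Gamma(c+1)$. Taking complex conjugates, we find
$$F(it)=d_1-d_0e^{i\pi c-it}+o(1),\qquad t\to+\infty .$$

Thus $F$ is bounded on the imaginary axis. It grows at most polynomially in the right half-plane, so it is bounded there by the Phragmén–Lindelöf principle, and it is the Poisson integral of its boundary values. Consequently $F(w+2\pi ij)\to d_1-d_0e^{i\pi c-w}$ as the integer $j\to+\infty$, locally uniformly in $\operatorname{Re}w>0$. The limit vanishes at $\log(d_0/d_1)+i\pi c$, and Hurwitz's theorem applies. □

**Theorem 3.2** *Let $c>0$, and let $\alpha_0$ have a density $\rho\in C^1[0,1]$ that is positive on $[0,1]$, with $d_0\neq d_1$ in (8). Then there is a continuum of pairwise non-congruent base measures $\beta_0$ on $[0,1]$ such that $\mathcal L(V_{c\beta_0})=\mathcal L(V_{c\alpha_0})$.*

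*Proof.* After a reflection, assume $d_0>d_1$, and take $H$ from Lemma 3.1.

Step 1. If a parameter $\beta$ has a bounded density on $[0,1]$, then $\psi_\beta$ is locally absolutely continuous on $\mathbb R$. Moreover $\psi_\beta'/\psi_\beta\in L^2(\mathbb R)$, because the Hilbert transform is bounded on $L^2$. Since $\psi'_\beta(x)=O(|x|^{-c-1})$ at infinity, $\psi_\beta'\in L^1(\mathbb R)$. Let $\mathcal R$ be the set of parameters $\beta$ of mass $c$ on $[0,1]$ such that

(i) $\beta$ has a density bounded away from $0$ and $\infty$;

(ii) $\sqrt{x(1-x)}\,|\psi_\beta'(x)|$ is essentially bounded on $(0,1)$;

(iii) $M_\beta$ has infinitely many zeros in $0<\operatorname{Re}w<H$;

(iv) $\mathcal L(V_\beta)=\mathcal L(V_\alpha)$.

The Hilbert transform of $\rho$ has only logarithmic singularities, at $0$ and $1$, so $\alpha\in\mathcal R$. Fix $\beta\in\mathcal R$ and write $\psi=\psi_\beta$. We apply the construction (7) to $\beta$, along zeros with $0<\eta<H$ and $\tau\to\infty$.

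Step 2. We have $\|K\|_\infty\to0$, while $\|K'\|_\infty$ stays bounded. On the real line, $S-\psi=K*\psi'\to0$ uniformly. Since $S-\psi$ is bounded and analytic, the convergence is uniform on $\overline{\mathbb H}$. Also, for every smooth compactly supported $v$,
$$\|S'-\psi'\|_{L^\infty(\mathbb R)}=\|K'*\psi'\|_\infty\le\|K'\|_\infty\|\psi'-v\|_1+\|K\|_\infty\|v'\|_1 .$$
Hence $S'-\psi'\to0$ uniformly on $\mathbb R$.

Step 3. For $x>1$, the function $K'*\mathcal L(\Gamma_\beta)$ is a linear combination of $e^{-\omega x}M_\beta(\omega)$ and its conjugate, so it vanishes. Thus $\mu$ is carried by $[0,1]$. It follows that $r=S/\psi$ is real on $\mathbb R\setminus(0,1)$ and extends analytically to $|z|>1$, with $r(\bar z)=\overline{r(z)}$ and $r(\infty)=1$. For $|z|\le2$ we have $|\psi|\ge3^{-c}$, so $r\to1$ uniformly there. By the maximum principle, $r\to1$ uniformly on all of $\overline{\mathbb H}$. For large $\tau$, therefore, $S$ has no zeros and has the bounded argument $\vartheta=\arg\psi+\arg r$. This argument equals $-\pi c$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

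Step 4. Uniformly a.e. on $(0,1)$,
$$\vartheta'=\operatorname{Im}\frac{S'}{S}=\operatorname{Im}\frac{\psi'}{\psi}\,\operatorname{Re}\frac1r+\operatorname{Re}\frac{\psi'}{\psi}\,\operatorname{Im}\frac1r+o(1).\tag{9}$$
Now $r'=(S'-\psi')/\psi-(r-1)\psi'/\psi\to0$ in $L^2(0,1)$, and $\operatorname{Im}r$ vanishes at $0$ and $1$. Hence $|\operatorname{Im}r(x)|\le o(1)\sqrt{x(1-x)}$. By (ii), the second term on the right of (9) tends to zero uniformly. Since $\operatorname{Im}(\psi'/\psi)$ is $\pi$ times the density of $\beta$, the function $\vartheta'/\pi$ converges uniformly to that density. So Lemma 2.3 applies for large $\tau$. The resulting parameter $\beta^\omega\neq\beta$ satisfies (i)–(iv), and $\beta^\omega\to\beta$.

Step 5. We have shown that $\mathcal R$ has no isolated points in the weak topology. Its closure is a nonempty perfect compact metric space, so it has the cardinality of the continuum. Property (iv) passes to the closure by (2) and Proposition 2.1. By Theorem 3.5 in [7], the support of the variance is $[0,\ell^2/4]$, where $\ell$ is the diameter of the support of the parameter. Thus $\ell=1$ throughout the closure, which therefore meets each congruence class in at most two points. □

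The same failure occurs for the most common base measure in applications, in spite of its symmetry.

**Theorem 3.3** *Let $\alpha_0=\mathcal N(0,1)$ and $c>0$. There are infinitely many pairwise non-congruent base measures $\beta_0$, none of them symmetric, such that $\mathcal L(V_{c\beta_0})=\mathcal L(V_{c\alpha_0})$.*

*Proof.* Step 1. Put $W=\sum_jp_j^2\in(0,1)$, so that $M(w)=\mathsf Ee^{w^2W/2}$. If $W<\epsilon^2$ and $n\epsilon\le1/2$, then $B_j<2\epsilon$ for all $j\le n$. Hence $\mathsf P(W<\epsilon^2)=O(\epsilon^n)$ for every $n$, and $M(iu)$ decays faster than any power of the real variable $u$.

For $a>0$, let $\mathsf P_a$ have density $e^{a^2W/2}/M(a)$ with respect to $\mathsf P$. An increasing and a decreasing function of $W$ are negatively correlated, so
$$|M(a+iu)|/M(a)\le\mathsf E_ae^{-u^2W/2}\le M(iu).\tag{10}$$
From $1-W\le2(1-B_1)$ we get $\mathsf Ee^{-a^2(1-W)/2}\ge e^{-1}a^{-2c}$ for $a\geq1$. Therefore, for every $\epsilon>0$,
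$$\mathsf P_a\big(a(1-W)>\epsilon\big)\le a^{2c}e^{1-a\epsilon/2}\to0,\qquad a\to\infty .\tag{11}$$

We use the Cartwright–Levinson theorem ([11], Lecture 17) in the following form: if $W$ is bounded and non-degenerate, then $s\mapsto\mathsf Ee^{sW}$ has infinitely many zeros in every sector $|\arg s-\pi/2|<\epsilon$. So $M$ has zeros $\omega=\eta+i\tau$ with $\eta\to\infty$ and $\tau/\eta\to1$. We apply (7) along these zeros. Constants $C$ below do not depend on $\omega$.

Step 2. On $\overline{\mathbb H}$, the functions $G$ and $G'$ are $O((1+|z|)^{-1})$, and $|\psi|$ is comparable to $(1+|z|)^{-c}$. Hence $\psi'$ and $\psi''$ are $O((1+|z|)^{-c-1})$. Since $S-\psi=K*\psi'$ and $|K(s)|\le Ce^{-\eta s}$,
$$|S-\psi|+|S'-\psi'|\le C\eta^{-1}(1+|z|)^{-c-1}.$$
For large $\eta$, then, $S$ has no zeros and $|S'|\le C|S|$. Its argument $\vartheta$ is bounded and tends to $-\pi c$ at $-\infty$ and to $0$ at $+\infty$, uniformly in $\omega$. Moreover $\vartheta'/\pi$ converges uniformly to the density of $\alpha$. So $\vartheta'>0$ on any fixed bounded interval once $\eta$ is large. It remains to treat the tails.

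Step 3. Put $D=-\operatorname{Im}S$ on $\mathbb R$. By (4), for $j=0,1$,
$$(-1)^jD^{(j)}(x)=\frac1{2i\,\Gamma(c)}\int_{-i\infty}^{i\infty}w^{c-1+j}e^{-wx}M(w)b(w)\,dw .$$
For $x\ge1$, choose $a\in[x,x+2/\eta]$ with $|a-\eta|\ge1/\eta$. Since $Mb$ is entire, (10) allows us to move the contour to $\operatorname{Re}w=a$. This gives
$$\frac{2\Gamma(c)\,(-1)^jD^{(j)}(x)}{a^{c-1+j}e^{-ax}M(a)b(a)}=\int_{\mathbb R}\Big(1+\frac{iu}a\Big)^{c-1+j}\frac{b(a+iu)}{b(a)}\,\mathsf E_a\Big[e^{iu(aW-x)-u^2W/2}\Big]du .\tag{12}$$

On the real axis, $1/C\le b\le C$, and each of the four linear factors of $b$ has modulus at least $\tau$. Hence $b(a+iu)/b(a)\to1$ for fixed $u$ as $\eta\to\infty$, uniformly in $a$. For $u\ge0$ we have $|b(a+iu)-1|\le C\eta/|a+iu-\omega|$. This is at most $C$ if $u\le\tau/2$, and at most $C\eta^2$ otherwise. Using conjugation for $u<0$, we get $|b(a+iu)|\le C(1+u^2)$ for all $u$.

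By (10), the integrand in (12) is dominated by $C(1+|u|)^{c+2}M(iu)$. By (11), it tends to $e^{-u^2/2}$ as $\min(x,\eta)\to\infty$. So (12) tends to $\sqrt{2\pi}$ for both values of $j$. For all sufficiently large $x$ and $\eta$ we thus have $D>0$, $-D'\ge xD/2$ and $\operatorname{Re}S\ge|S|/2$. Consequently
$$|S|^2\vartheta'=-D'\operatorname{Re}S+D\operatorname{Re}S'\ge D\,|S|\,(x/4-C)>0 .$$
For the left tail, apply the same argument to the reflection of $\mu$. This replaces $b(w)$ by $b(-w)$, whose modulus is at most $1$ in the right half-plane.

Step 4. Lemma 2.3 now gives a parameter $\alpha^\omega$ for every large $\omega$ in our sequence. Since $M$ is even, the orders of vanishing of $Mb$ at $w$ and $-w$ differ exactly when $w\in\{\pm\omega,\pm\bar\omega\}$. This set is unchanged by congruence, and it would be empty for a symmetric parameter. □

**Remark 3.4** Suppose that $\alpha$ has bounded support and all zeros of $M_\alpha$ are imaginary. Then one law does identify $\alpha$ among parameters of the same mass. Indeed, if $|h_\beta|=|h_\alpha|$, then $\Gamma_\beta$ is bounded and $M_\beta(w)M_\beta(-w)=M_\alpha(w)M_\alpha(-w)$. So $M_\beta$ and $M_\alpha$ have the same zeros, with multiplicity. Hadamard's theorem gives $M_\beta=e^{aw}M_\alpha$, and $\beta$ is a translate of $\alpha$ by (2).

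## 4 Identification from $\mathcal L(V_\alpha)$: two total masses

Suppose that $\alpha_0$ has all moments $\xi_k$, and write $(c)_n=\Gamma(c+n)/\Gamma(c)$. The recursion for the moments of the mean (formula (3) in [7]) is equivalent to the identity of formal power series
$$\sum_{n\ge0}\frac{(c)_n}{n!}\,\mathsf E(\Gamma_\alpha^n)\,w^n=\exp\Big(c\sum_{k\ge1}\frac{\xi_k}{k}w^k\Big).\tag{13}$$

**Theorem 4.1** *Let $\alpha_0$ be determined by its moments, and let $\beta_0$ be any base measure. If $\mathcal L(V_{c\alpha_0})=\mathcal L(V_{c\beta_0})$ for two distinct values of $c$, then $\beta_0$ is congruent to $\alpha_0$.*

*Proof.* By Lemma 2.2, $\beta_0$ has all moments $\tilde\xi_k$. Translate both measures so that $\xi_1=\tilde\xi_1=0$. Let $n!\,\kappa_n$ be the $n$-th cumulant of $\Gamma_{c\alpha_0}$. By Proposition 2.1, for even $n$ and at both masses, $\kappa_n$ takes the same value for $\alpha_0$ and $\beta_0$.

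By (13), $\kappa_n$ is a polynomial in $\xi_2,\dots,\xi_n$, and the indices in each monomial add up to $n$. The coefficients of $\xi_n$, and of $\xi_p\xi_q$ with $p+q=n$, are respectively
$$\frac{c}{n\,(c)_n}\qquad\text{and}\qquad\frac{e_{pq}\,c^2}{pq}\Big(\frac1{(c)_n}-\frac1{(c)_p(c)_q}\Big),\tag{14}$$
where $e_{pq}=1$ if $p\ne q$ and $e_{pp}=1/2$.

Suppose the measures are not congruent. By determinacy, there are a least $p$ with $\xi_p\ne\tilde\xi_p$ and a least $q$ with $\xi_q\ne(-1)^q\tilde\xi_q$. Both are odd, since otherwise an even cumulant would differ, so $p,q\ge3$. Reflecting $\beta_0$ interchanges $p$ and $q$, so we may assume $q\le p$. Then all odd moments of order less than $q$ vanish for both measures. Moreover,
$$\xi_p\xi_q\ne\tilde\xi_p\tilde\xi_q .\tag{15}$$
Indeed, $\xi_q=\tilde\xi_q\ne0$ if $q<p$, while $\xi_p\ne\pm\tilde\xi_p$ if $q=p$.

Let $n\le p+q$ be even. A monomial of $\kappa_n$ that contains an odd index contains at least two. Unless it vanishes for both measures, all its odd indices are at least $q$, and hence at most $n-q\le p$. The index $p$ can occur only in the monomial $\xi_p\xi_q$, with $n=p+q$. By induction, $\xi_n=\tilde\xi_n$ for all even $n<p+q$. For $n=p+q$, (14) then gives
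$$\frac{\xi_n-\tilde\xi_n}{n}=\frac{e_{pq}}{pq}\,R(c)\,\big(\xi_p\xi_q-\tilde\xi_p\tilde\xi_q\big),\qquad R(c):=c\Big(\frac{(c)_{p+q}}{(c)_p(c)_q}-1\Big).\tag{16}$$
By the Chu–Vandermonde identity,
$$R(c)=\sum_{j=1}^{q}\binom pj\binom qj\frac{j!}{(c+1)_{j-1}} .$$
Since $q\ge3$, the function $R$ is strictly decreasing. In view of (15), equation (16) cannot hold for two values of $c$. □

The second law may also be a posterior. After one observation $x$, the parameter becomes $\alpha+\delta_x$.

**Proposition 4.2** *Let $\alpha_0$ be determined by its moments, and let $\beta$ have the same mass as $\alpha$. Suppose that $\mathcal L(V_\alpha)=\mathcal L(V_\beta)$ and that $\mathcal L(V_{\alpha+\delta_x})=\mathcal L(V_{\beta+\delta_x})$ for some $x$. Then $\beta$ is $\alpha$ or its mirror image in $x$.*

*Proof.* Take $x=0$. By (5), $H=h_{\alpha+\delta_0}$ satisfies $H'=h_\alpha$. For small $t>0$, write $H=|H|e^{i\varphi}$, where $\varphi$ is smooth up to the origin and $\varphi(0)=0$. Then
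$$|h_\alpha|^2=(|H|')^2+|H|^2(\varphi')^2 .$$
The same holds for $\beta$, which has all moments by Lemma 2.2. By Proposition 2.1, the two parameters give the same $|H|$ and the same $(\varphi')^2$. Hence the Taylor series of the two phases agree up to sign. After a reflection of $\beta$ if necessary, $\Gamma_{\alpha+\delta_0}$ and $\Gamma_{\beta+\delta_0}$ have the same moments. By (13), so do $\alpha$ and $\beta$. □

## 5 Identification from $\mathcal L(V_\alpha)$: infinitely many total masses

In this section we assume only (1). For $c>1/2$, integrating (3) in $x$ gives
$$I(c,y):=\int_{\mathbb R}e^{-2cU(x,y)}dx=B\big(\tfrac12,c-\tfrac12\big)\,\mathsf E(y^2+V_{c\alpha_0})^{1/2-c}\tag{17}$$
(compare [5]). For large $c$, this integral reveals the minimum of $U(\cdot,y)$ and the curvature at that minimum, but not its position. We recover the position from the fact that $U$ is harmonic.

**Lemma 5.1** *There is $y_0$ such that, for $y>y_0$, the function $U(\cdot,y)$ tends to infinity at $\pm\infty$ and has a unique global minimizer $m(y)$. Moreover $U_{xx}(m(y),y)>0$, and $m$ is real analytic.*

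*Proof.* Put
$$u_y(s)=U(ys,y)-U(0,y)=\int\ell(s,v/y)\,\alpha_0(dv),\qquad\ell(s,v)=\frac12\log\frac{1+(s-v)^2}{1+v^2}.$$
We always have $|\ell(s,v)|\le\log(1+|s|)$. If $|v|\le1$, we also have $\ell(s,v)\ge\log(1+|s|)-\log4$. Once $\alpha_0([-y,y])\ge3/4$, it follows that $u_y(s)\ge\frac12\log(1+|s|)-\log4$. Since $u_y(0)=0$, all minimizers lie in $[-15,15]$.

As $y\to\infty$, $u_y(s)\to\frac12\log(1+s^2)$ locally uniformly, together with the first two derivatives. So for large $y$ all minimizers lie in $(-1/2,1/2)$, and $u_y''>0$ on that interval. This gives uniqueness. Analyticity follows from the implicit function theorem. □

**Theorem 5.2** *Let $\alpha_0$ be any base measure and let $c_j\to\infty$. For $y>y_0$, the limits*
$$g(y)=-\lim_j\frac{\log I(c_j,y)}{2c_j},\qquad k(y)=\lim_j\frac{\pi e^{-4c_jg(y)}}{c_j\,I(c_j,y)^2}$$
*exist, and*
$$m'(y)^2=-1-\frac{g''(y)}{k(y)},\qquad\int\frac{\alpha_0(ds)}{m(y)+iy-s}=-i\,g'(y).\tag{18}$$
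*In particular, the laws $\mathcal L(V_{c_j\alpha_0})$ determine $\alpha_0$ up to congruence.*

*Proof.* By Lemma 5.1 and the finiteness of $I(1,y)$, Laplace's method gives
$$I(c,y)\sim e^{-2cU(m(y),y)}\Big(\frac{\pi}{c\,U_{xx}(m(y),y)}\Big)^{1/2},\qquad c\to\infty .$$
Hence $g=U$ and $k=U_{xx}$ along the curve $x=m(y)$. On this curve $U_x=0$, so $g'=U_y$ and $U_{xy}=-km'$. Using $U_{yy}=-U_{xx}$, we get
$$g''=U_{xy}\,m'+U_{yy}=-k\,\big(1+(m')^2\big).$$
This is the first formula in (18). The second is $G=U_x-iU_y$.

Now let $\beta_0$ give the same laws, and let $\tilde m$ be its minimizer. By (17) and (18), $(\tilde m')^2=(m')^2$ on a half-line. Both functions are analytic, so $\tilde m=\pm m+a$ with a fixed sign. Replacing $\beta_0$ by a congruent measure, we may assume $\tilde m=m$. By (18), the Cauchy transforms of $\alpha_0$ and $\beta_0$ agree on a curve in $\mathbb H$. They therefore agree on all of $\mathbb H$, and $\alpha_0=\beta_0$. □

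**Theorem 5.3** *Let $\alpha_0$ and $\beta_0$ be non-congruent base measures, and put*
$$\mathcal C=\{c>0:\ \mathcal L(V_{c\alpha_0})=\mathcal L(V_{c\beta_0})\}.$$
*Then $\mathcal C\cap[\epsilon,\infty)$ is finite for every $\epsilon>0$. If $\int|s|^\delta\alpha_0(ds)<\infty$ for some $\delta>0$, then $\mathcal C$ itself is finite.*

*Proof.* By Theorem 5.2, $\mathcal C$ is bounded. Fix $y>0$. Since $G(\cdot+iy)\in L^2$ and $U\ge\log y$, the function $Q(c,y)$ of Proposition 2.1 is analytic in $\operatorname{Re}c>0$. If $\mathcal C$ had a positive accumulation point, the functions $Q$ of the two measures would agree for all $c$ and $y$. Then $\mathcal C=(0,\infty)$, a contradiction.

For the last claim, we may assume that $\delta<1/2$ and that $\mathcal C$ is nonempty. By Lemma 2.2, $\beta_0$ also has a moment of order $\delta$. Minkowski's inequality and $1+|x|\le(1+|x-s|)(1+|s|)$ show that $(1+|x|)^\delta G(x+iy)\in L^2(dx)$. Also $U(x,y)\le\log(1+|x|)+C_y$. Thus, for both measures, $Q(c,y)$ is analytic in $\operatorname{Re}c>-\delta$, and $0$ cannot be an accumulation point either. □

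## 6 Identification from $\mathcal L(V_\alpha)$: finitely many total masses

For a positive nondecreasing sequence $\lambda=(\lambda_n)_{n\ge1}$, let $\mathcal M(\lambda)$ be the class of base measures with $\int|s|^n\alpha_0(ds)\le\lambda_n^n$ for all $n$. If $\sum1/\lambda_n=\infty$, every member is determined by its moments, by Carleman's criterion [16]. We now assume $\sum1/\lambda_n<\infty$ and construct Dirichlet means whose characteristic functions have compact support.

Consider
$$\chi(x)=3\int_0^1(1-t)^2\cos(tx)\,dt=\frac{6(x-\sin x)}{x^3}.$$
This is the characteristic function of a law on $[-1,1]$, and $0<\chi(x)\le\min(1,12/x^2)\le4/|x|$. We have
$$-\frac{x\chi'(x)}{\chi(x)}=\frac{2x+x\cos x-3\sin x}{x-\sin x}.$$
This even function is nonnegative, because $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$. It is bounded, and it is at least $1/2$ for $|x|\ge7$.

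Set $\lambda_0=1$ and $L=\sum_{n\ge0}1/\lambda_n$. Let $f$ be the probability density proportional to $\prod_{n\ge0}\chi(x/\lambda_n)$. It is even, smooth and positive, and its Fourier transform is supported in $[-L,L]$. The ratio $f'/f$ is bounded, $-xf'(x)/f(x)\to\infty$ as $|x|\to\infty$, and
$$|x|^nf(x)\le f(0)\,(4\lambda_n)^n\chi(x),\qquad n\ge1.\tag{19}$$

**Lemma 6.1** *There is $c_*>0$ with the following property. Let $\tilde f=f\,(1+v)$ be a probability density, where $v$ is smooth, $|v|\le1/2$ and $|v'(x)|\le1/(1+|x|)$. Then, for every $c\le c_*$, $\tilde f$ is the density of $\Gamma_\beta$ for some parameter $\beta$ of mass $c$.*

*Proof.* All constants are uniform in $v$ and in $c\le1/2$. We have $\tilde f+|\tilde f'|\le C(1+|x|)^{-3}$. There is also $x_0\ge1$ such that $-x\tilde f'/\tilde f\ge2$ for $|x|\ge x_0$.

The transform $S(z)=\int(z-s)^{-c}\tilde f(s)\,ds$ is continuous on $\overline{\mathbb H}$. The kernel takes values in the sector $-\pi c\le\arg\le0$, so $S$ has no zeros and its argument $\vartheta$ lies in $[-\pi c,0]$. On the real line,
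$$S=A_-+e^{-i\pi c}A_+,\qquad A_\pm(x)=\int_0^\infty s^{-c}\tilde f(x\pm s)\,ds,$$
so that $|S|^2\vartheta'=\sin(\pi c)\,(A_-'A_+-A_-A_+')$. By Lemma 2.3 and the symmetry of the hypotheses, it is enough to prove that $A_-'/A_->A_+'/A_+$ on $[0,\infty)$ and that $A_+/A_-\to0$ at $+\infty$.

As $c\to0$, $A_\pm'\to\mp\tilde f$ uniformly on $[0,x_0]$, and $\tilde f\ge f/2$. This settles that interval for small $c$.

For $x\ge x_0$, the function $x^{1+c}A_+(x)=\int_1^\infty(s-1)^{-c}x^2\tilde f(xs)\,ds$ is nonincreasing. Hence $A_+'/A_+\le-1/x$ and $A_+=O(x^{-1-c})$. On the other hand,
$$A_-(x)\ge\int_{-1}^0(x-s)^{-c}\tilde f(s)\,ds\ge x^{-c}/C,$$
so $A_+/A_-\to0$. Finally,
$$x^cA_-'(x)=\tilde f(x)+\int_{-\infty}^x\big[(1-s/x)^{-c}-1\big]\tilde f'(s)\,ds .$$
For $s\le x/2$, the bracket has modulus at most $3c|s|/x$. On $(x/2,x)$ it is positive with integral at most $2cx$, while $|\tilde f'|\le Cx^{-3}$. Thus $x^cA_-'(x)\ge-Cc/x$. For small $c$ this gives $A_-'/A_->-1/x$, as required. □

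**Theorem 6.2** *Let $\Sigma$ be a finite set of masses whose ratios are rational, and let $\sum1/\lambda_n<\infty$. There are pairwise non-congruent base measures $\beta_{0,\theta}\in\mathcal M(\lambda)$, $\theta\in[0,\pi]$, such that $\mathcal L(V_{c\beta_{0,\theta}})$ does not depend on $\theta$ for any $c\in\Sigma$.*

*Proof.* Choose $c_0\le c_*$ and an integer $N$ with $\Sigma\subseteq\{c_0,2c_0,\dots,Nc_0\}$. Put $L'=L+1$ and fix $T>2NL'$. Define
$$f_\theta(x)=f(x)\big(1+\epsilon\,\chi(x)\cos(Tx+\theta)\big).$$
The Fourier transform of $f_\theta-f$ vanishes near the origin, so $f_\theta$ has integral one and mean zero. For small $\epsilon>0$, Lemma 6.1 gives a parameter $\beta_\theta=c_0\beta_{0,\theta}$ whose mean has density $f_\theta$.

On $(0,\infty)$ we have $h_{\beta_\theta}=h_0+e^{i\theta}h_1$. Here $h_0$ and $h_1$ do not depend on $\theta$, and they are supported in $[0,L']$ and $[T-L',T+L']$ respectively. By (5), for $n\le N$,
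$$h_{n\beta_\theta}=\sum_{j=0}^n\binom nj e^{ij\theta}\,h_1^{*j}*h_0^{*(n-j)} .$$
The $j$-th term is supported in $[jT-NL',\,jT+NL']$, and these intervals are disjoint. Hence $|h_{n\beta_\theta}|$ does not depend on $\theta$. By Proposition 2.1, neither does $\mathcal L(V_{n\beta_\theta})$.

If $\beta_\theta$ and $\beta_{\theta'}$ are congruent, so are the centred densities $f_\theta$ and $f_{\theta'}$. Then $f_{\theta'}(x)=f_\theta(\pm x)$, which forces $\theta=\theta'$ in $[0,\pi]$. Finally, (19) and Lemma 2.2 give $\|Z\|_n\le C\lambda_n$ for $Z\sim\beta_{0,\theta}$, with $C$ independent of $n$ and $\theta$. Rescaling all the measures by the factor $1/C$ puts them in $\mathcal M(\lambda)$. □

Say that a set $\Sigma$ of masses *identifies* a class of base measures if any two members with the same variance laws at all $c\in\Sigma$ are congruent. Theorems 4.1, 5.2 and 6.2 combine as follows.

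**Corollary 6.3** *(a) A set of positive integers identifies the class of all base measures if, and only if, it is infinite.*

*(b) A finite set of at least two masses with rational ratios identifies $\mathcal M(\lambda)$ if, and only if, $\sum1/\lambda_n=\infty$.*

## 7 Examples

**Example 7.1** Let $\rho$ be a positive, monotone, non-constant $C^1$ density on $[0,1]$, such as a truncated exponential. If $\rho$ is nondecreasing, then
$$\log\frac{d_1}{d_0}=\log\frac{\rho(1)}{\rho(0)}+c\int_0^1\rho(s)\log\frac s{1-s}\,ds>0,$$
and the sign is reversed if $\rho$ is nonincreasing. So Theorem 3.2 applies for every $c$. The ambiguity affects inference. By Proposition 4.2, each alternative prior not congruent to $\alpha$ leads to a different posterior law for the variance after one observation, whatever value is observed. The same is true in Theorem 3.3.

**Example 7.2** Two of the cases with a closed-form law studied in [7] are identified by that law and the mass. For $c=1$ and $\alpha_0=beta(1/2,1/2)$, the mean is $beta(3/2,3/2)$. The zeros of its characteristic function are those of a Bessel function $J_1$, rescaled, and so are real. Remark 3.4 applies. When $\Gamma_\alpha\sim\mathcal N(0,1)$, so that $V_\alpha\sim gamma(c,1)$, identification follows from Proposition 2.1 and Cramér's decomposition theorem. Thus a normal *mean* is identified by one variance law, while a normal *base measure* never is.

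**Example 7.3** Let $\alpha_0$ be centred, with a finite sixth moment. By [3], the first three moments of $V_\alpha$ determine $\kappa_2,\kappa_4,\kappa_6$. By (14), they therefore determine $\xi_2$, $\xi_4$ and
$$\xi_6-\Big(3+\frac6{c+1}+\frac2{(c+1)(c+2)}\Big)\xi_3^2 .$$
Three moments at each of two masses give $\xi_6$ and $|\xi_3|$ separately. This is the first step of the mechanism behind Theorem 4.1.

## 8 Concluding remarks

We have treated the masses as known. For nonatomic base measures this is no restriction, since then
$$c=\sup\{r>0:\ \mathsf EV_\alpha^{-r}<\infty\}.$$
To see this, differentiate (3) in $y$ and integrate in $x$:
$$B\big(\tfrac12,c+\tfrac12\big)\,y\,\mathsf E(y^2+V_\alpha)^{-c-1/2}=\int U_y\,e^{-2cU}dx .$$
As $y\to0$, the probability densities $U_y/\pi$ converge weakly to $\alpha_0$. The function $U$ is bounded above on bounded sets. In the absence of atoms, $U\ge\epsilon\log y-C_\epsilon$ for $y<1$ and every $\epsilon>0$. So the right side lies between a positive constant and $y^{-o(1)}$. For $0<r\le c$, multiplying the left side by $y^{2c-2r-1}$ and integrating over $(0,\infty)$ gives a constant multiple of $\mathsf EV_\alpha^{-r}$. This moment is therefore finite exactly when $r<c$. With atoms the mass can be lost: $a\delta_0+a\delta_1$ and $a\delta_0+(a+1)\delta_1$ have the same variance law.

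Three questions remain open. Theorem 6.2 uses commensurability, and we do not know whether some finite set of incommensurable masses identifies all base measures. We do not know whether the set $\mathcal C$ of Theorem 5.3 can accumulate at zero when no moment of positive order exists. Finally, Section 3 shows that both outcomes occur for a single mass, but it does not classify all the base measures that one law identifies.
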